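\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\title{On the exact complexity of graph-based\\ reentrancy-free semantic parsing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{pc} proved that MAP inference in their graph-based semantic parser is NP-hard, using a grammar that grows with the sentence. We strengthen this theorem in two ways:
(1) we classify all fixed grammars, and show that every recursive grammar makes the problem NP-hard to approximate;
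(2) we prove unconditional and tight size bounds for two standard families of exact decoders.
On sentences of $n$ words, the smallest exact linear program has size $2^{\Theta(n)}$ for every recursive grammar. For a grammar with three tags, the best pure dynamic program uses $2^{n+\Theta(\log^2 n)}$ operations, a superpolynomial factor more than for the traveling salesman problem. For non-negative weights, we give a randomized $(1/2-\eps)$-approximation for every fixed grammar, and show that every ratio above $1-1/\e$ is NP-hard for some grammar.
\end{abstract}

\section{Introduction}

A semantic parser maps a sentence to a program, such as a database query, which must be well-typed in order to be executed. Span-based parsers enforce this in polynomial time \citep{hb}, but they miss some of the structures found in treebanks. \citet{pc} recover these structures with a graph-based model: words are tagged with predicates and entities, and possibly crossing dependencies link predicates to their arguments. Their main theorem states that MAP inference in this model, the maximum generalized valency-constrained not-necessarily-spanning arborescence (MGVCNNSA) problem, is NP-hard. They prove the same for latent anchoring, which is needed for weakly-supervised training.

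Their reduction for MAP inference uses a grammar whose size and arities grow with the sentence, whereas a parser works with a single grammar. Hardness for one particular small grammar is known in a related formalism \citep{gros}. Neither result says which grammars are hard, how well the optimum can be approximated, or how large an exact decoder has to be.

In this work, we study these three questions and make the following contributions:
\begin{itemize}
\item We classify the complexity of MAP inference for every fixed grammar under arbitrary, non-negative and non-positive weights. Every hard case is also hard to approximate (Theorem~\ref{th:main});
\item We show that the smallest exact linear program has size $2^{\Theta(n)}$ for every recursive grammar (Theorem~\ref{th:lp});
\item We show that $2^{n+O(\log^2 n)}$ operations suffice for dynamic programming. This is optimal, including the order of the second term, as soon as one type has an entity, a unary operation and a binary operation (Theorem~\ref{th:dp});
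\item For non-negative weights, we place the best ratio that holds for all fixed grammars between $1/2$ and $1-1/\e$, both for MAP inference and for latent anchoring (Theorems~\ref{th:cover} and~\ref{th:apx}).
\end{itemize}

\section{Graph-based semantic parsing}

We use the model of \citet[Sections 2.1 and 2.2]{pc}.

\textbf{Notations and definitions.}
A grammar $\G$ has a finite set of tags $E$ and a finite set of types $T$. Each tag has a type and expects a given number of arguments of each type. Its \emph{arity} is its total number of arguments, and $d$ denotes the largest arity. Tags of arity zero are \emph{entities}, and we assume that there is at least one. An \emph{abstract syntax tree} (AST) is an arborescence whose nodes carry tags, such that each node has exactly the expected number of children of each type.

The graph of a sentence with $n$ words has a root vertex $0$ and a vertex $(i,e)$ for each word $i$ and tag $e$. It has an arc from $0$ to every other vertex, and arcs between any two vertices of distinct words. An \emph{anchoring} of an AST is an injective map from its nodes to the words. It selects one vertex per node, one arc per arc of the AST, and the arc from $0$ to the vertex of the AST root. We call this selection a \emph{structure}, and $\C$ is the set of incidence vectors of structures. Given vertex weights $\mu$ and arc weights $\phi$, the weight of a structure is the sum of the weights that it selects. Vertex $0$ and untagged words contribute nothing.

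\emph{MAP inference} asks for a structure of maximum weight $\OPT$. \emph{Latent anchoring} asks for the best anchoring of a given AST with at most $n$ nodes. Weights are \emph{bi-lexical} if the weight of an arc depends only on the words at its ends. An algorithm has \emph{ratio} $\rho$ if it returns a structure of weight at least $\rho\,\OPT$. The grammar is always fixed, so constants may depend on it.

\subsection{Semantic grammar and recursion}

A tag is \emph{recursive} if it occurs twice on a directed path of some AST, and a grammar is recursive if it has such a tag. An AST without recursive tags has height less than $|E|$, hence bounded size. We will use the following observation.
\begin{quote}
$(\ast)$ If a node $u$ has a strict descendant $v$ of the same type, then all tags on the path from $u$ to the parent of $v$ are recursive.
\end{quote}
To see this, replace the subtree of $v$ by a copy of the subtree of $u$.

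Let $e$ be recursive, and take such nodes $u$ and $v$, both tagged $e$. The subtree of $u$ without the subtree of $v$ is a \emph{pump} for $e$. Its \emph{top} is $u$. Its \emph{foot} is the parent of $v$, which now lacks one argument. Any number of copies of the pump, linked foot to top, can be inserted above a node tagged $e$ in an AST.

A grammar is \emph{thin} if every recursive tag has arity one and no AST contains two distinct recursive tags. For example, consider a single type with an entity $a$, unary tags $f,f'$ and a binary tag $g$. Then $\{a,f\}$ is thin, whereas $\{a,f,f'\}$ and $\{a,g\}$ are not.

\subsection{Problem complexity}

\begin{theorem}\label{th:main}
Let $\G$ be a fixed grammar.
\begin{enumerate}
\item[(a)] If $\G$ is not recursive, MAP inference takes polynomial time.
\item[(b)] If $\G$ is recursive, there is $\eps>0$ such that it is NP-hard to distinguish $\OPT=2n$ from $\OPT\le(1-\eps)2n$, even for bi-lexical weights in $\{0,1\}$. With weights of both signs, it is NP-hard to decide whether $\OPT>0$.
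\item[(c)] For non-positive weights, MAP inference takes polynomial time if $\G$ is thin. Otherwise it is NP-hard to decide whether $\OPT=0$, even for weights in $\{-1,0\}$.
\end{enumerate}
\end{theorem}

\noindent All theorems are proved in Appendix~\ref{app}. Table~\ref{tab} summarizes the classification.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Grammar & Arbitrary weights & Weights $\ge0$ & Weights $\le0$\\
\midrule
Not recursive & polynomial & polynomial & polynomial\\
Recursive and thin & no ratio & constant ratio, no scheme & polynomial\\
Not thin & no ratio & constant ratio, no scheme & no ratio\\
\bottomrule
\end{tabular}
\caption{MAP inference if $\mathrm P\ne\mathrm{NP}$. ``No ratio'' means that the sign of the optimum is NP-hard to determine. ``No scheme'' means that some ratio below $1$ is NP-hard to achieve. The constant ratio comes from the randomized algorithm of Theorem~\ref{th:apx}.}
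\label{tab}
\end{table}

The gap in part (b) depends on the grammar. It can be large even with two tags.

\begin{theorem}\label{th:cover}
For every $\eps>0$, there is a grammar with one type and two tags for which ratio $1-1/\e+\eps$ is NP-hard to achieve, even for bi-lexical arc weights in $\{0,1\}$ and null vertex weights.
\end{theorem}

\subsection{Mathematical program}

\citet{pc} decode with a linear relaxation of the marginal polytope $\conv(\C)$, and round its fractional solutions heuristically. One may hope to make the relaxation exact by adding variables and constraints. The \emph{extension complexity} of a polytope is the least number of inequalities of a linear program whose feasible set maps linearly onto it.

\begin{theorem}\label{th:lp}
The extension complexity of $\conv(\C)$ is $2^{\Theta(n)}$ if $\G$ is recursive, and polynomial otherwise.
\end{theorem}

\section{Training objective functions}

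The same gaps apply to the two computations needed for training. The supervised objective involves the log-partition function $c(\mu,\phi)$, the logarithm of the sum of the exponentiated weights of all structures.

\begin{corollary}
For every recursive grammar and every integer $p\ge0$, it is NP-hard to approximate $c(\mu,\phi)$ within an additive error $n^p$, even for polynomially bounded bi-lexical weights.
\end{corollary}
\begin{proof}
We have $\OPT\le c(\mu,\phi)\le\OPT+\ln|\C|$ and $|\C|\le(n|E|+1)^n$. Multiply the weights of Theorem~\ref{th:main}(b) by $n^{p+1}$.
\end{proof}

The weakly-supervised objective involves latent anchoring.

\begin{corollary}
The gap of Theorem~\ref{th:main}(b), and Theorem~\ref{th:cover}, also hold for latent anchoring.
\end{corollary}
\begin{proof}
In both reductions, the AST used on positive instances is known in advance. Fixing this AST cannot increase the optimum on negative instances.
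\end{proof}

\section{Exact and approximate inference}

\subsection{Dynamic programming}\label{sec:dp}

A \emph{pure dynamic program}, or $(\max,+)$ circuit, for sentences of length $n$ is a sequence of gates. Each gate is an input weight, a real constant, or the maximum or the sum of two earlier gates. The last gate must equal $\OPT$ for all real weights. This model covers the usual chart parsers, such as CYK, for any choice of items and of deduction rules that does not depend on the weights.

Consider the following program. A \emph{slot} $(u,t)$ stands for a missing argument of type $t$ of a selected vertex $u$. A state consists of the set $S$ of tagged words and a multiset of at most $d(1+\log_2n)$ slots. The first transition attaches any vertex to $0$. Each later transition removes a slot $(u,t)$ and attaches to $u$ a vertex of type $t$ whose word is outside $S$. Attaching a vertex $v$ to $u$ earns $\phi_{u\to v}+\mu_v$, adds its word to $S$ and opens its slots. A run ends when no slot is left, and the program computes the best run.

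\begin{theorem}\label{th:dp}
Let $\G$ be a fixed grammar.
\begin{enumerate}
\item[(a)] MAP inference and latent anchoring have pure dynamic programs with $2^{n+O(\log^2n)}$ gates.
\item[(b)] If $\G$ is recursive, every pure dynamic program for MAP inference has $2^{\Omega(n)}$ gates.
\item[(c)] Suppose that $\G$ contains tags $a,f,g$ of one type $t$, with arities $0,1,2$ and with all their arguments of type $t$. Then every pure dynamic program for MAP inference has $2^{n+\Omega(\log^2n)}$ gates. The same holds for the latent anchoring of a suitable AST with $n$ nodes.
\end{enumerate}
\end{theorem}

The operations on sets of states in \textsc{GeoQuery} (all states, neighbors, difference) have the form required in (c). For the grammar $\{a,f\}$, only one slot is ever open and $O(2^nn^2)$ gates suffice. Adding one binary predicate therefore provably costs a superpolynomial factor.

\subsection{Approximate inference}\label{sec:apx}

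Assume now that the weights are non-negative, and add the weight of each vertex to its incoming arcs. Fix a large integer $L$ and let $\delta=1/L$. A \emph{cut AST} is an AST in which some arcs are deleted, so that each remaining component, or \emph{piece}, has height less than $L$. The \emph{shape} of a piece is its isomorphism class as a tagged arborescence, with a mark if it contains the root. There are constantly many shapes, with at most $K=K(\G,L)$ nodes each. The \emph{profile} of a cut AST gives its number $N_s$ of pieces of each shape $s$. A shape is \emph{rare} if $N_s<N_0$, where $N_0$ is a large constant, and \emph{frequent} otherwise.

The algorithm takes one cut AST $\tau$ for each possible profile with at most $n$ nodes, and tries every anchoring of its pieces of rare shape. For each such choice it performs the following steps on the remaining words, and it returns the best structure found.
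\begin{enumerate}
\item A \emph{placement} $\alpha$ is an injective map from the nodes of a frequent shape to the words. Let $w_\alpha$ be the total weight of its arcs. Solve
\[
\max_{z\ge0}\ \sum_\alpha w_\alpha z_\alpha\quad\text{s.t.}\quad
\sum_{\alpha\text{ of shape }s}z_\alpha\le N_s\ \ \forall s,\qquad
\sum_{\alpha\text{ using word }i}z_\alpha\le1\ \ \forall i.
\]
Add dummy one-word placements so that all word constraints become equalities.
\item Give each placement an independent exponential clock of rate $z_\alpha$. Each word is \emph{won} by the earliest placement that uses it. The nodes of a placement whose words it wins induce a forest in its shape. The components of this forest are called \emph{fragments}.
\item Let $X_{s,v}$ be the number of fragments of shape $s$ that contain node $v$. If $X_{s,v}>(1+\delta)N_s$ for some $v$, then $s$ \emph{overflows} and its fragments are discarded. Otherwise, split them into at most $(1+\delta)N_s$ groups of node-disjoint fragments, and use the $N_s$ heaviest groups as partial anchorings of the $N_s$ pieces of shape $s$.
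\item Anchor the remaining nodes of $\tau$ on arbitrary unused words.
\end{enumerate}

\begin{theorem}\label{th:apx}
For every fixed grammar and every $\eps>0$, MAP inference and latent anchoring with non-negative weights have randomized polynomial-time algorithms with expected ratio $1/2-\eps$.
\end{theorem}

\section{Related work}

\textbf{Hardness of graph-based parsing.}
NP-hardness is known for discontinuous dependency grammars \citep{nb}, for spanning arborescences with arity constraints \citep{ms}, and for well-typed AM dependency trees with two fixed graph fragments \citep{gros}. For the grammar $\{a,f\}$, structures are paths. In this special case, hardness of approximation and the bound on linear programs follow from results on the traveling salesman problem \citep{py93,roth}, which our reductions extend to all recursive grammars. The same special case admits ratios better than $1/2$ \citep{klss}. The closest classifications we know concern spanning trees of prescribed shape \citep{py82} and simple paths labeled by a fixed regular language \citep{bbg}. Like the latter, Theorem~\ref{th:main}(c) reduces from the two disjoint paths problem.

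\textbf{Lower bounds for dynamic programming.}
The program of Section~\ref{sec:dp} combines the subset recursion of \citet{bell} and \citet{hk} with the folklore rule of visiting the largest subtree last. \citet{js} proved that the subset recursion is optimal for tours, and gave an exponential lower bound for arborescences. Our lower bound uses their decomposition method; see also \citet{jukna}. Two more ideas have close precedents. \citet{hy} derive quasi-polynomial monotone lower bounds from the fact that a complete tree cannot be cut into parts of certain sizes with few edges. \citet{rs} study pairs of matchings whose union is a single cycle, and \citet{kn} apply their result to pure dynamic programs. Lemma~\ref{lem:striped} rests on a weak and elementary bound of this kind. The difficulty in Theorem~\ref{th:dp}(c) is to obtain the quasi-polynomial factor on top of the full $2^n$, and we know of no earlier such bound for embedding trees.

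We do not assume the exponential time hypothesis. Recent preprints report its refutation, together with subexponential algorithms for directed Hamiltonicity; see \citet{kkn}. Theorems~\ref{th:lp} and~\ref{th:dp} hold regardless.

\textbf{Rounding.}
Step 2 of our approximation algorithm is the rounding of \citet{kt}, written with exponential clocks as in \citet{bns}. Profiles and the regrouping of fragments turn its output into a well-formed AST, with a ratio that does not depend on the arities.

\section{Conclusion}

We determined, for every fixed grammar, whether reentrancy-free graph-based parsing is tractable, and showed that the hard cases are hard to approximate. We also gave matching upper and lower bounds for exact linear programs and for pure dynamic programs.

These bounds are asymptotic, and we did not optimize their constants. Theorem~\ref{th:dp}(c) and the hardness part of Theorem~\ref{th:main}(c) use arc weights that depend on tags, as the MGVCNNSA problem allows. We leave their bi-lexical versions open, as well as the gap between the ratios $1/2$ and $1-1/\e$.

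\appendix
\section{Proofs}\label{app}

Besides standard tail inequalities and minimum-cost flows, we use the following results.
\begin{enumerate}
\item[(R1)] For some $\eta>0$, it is NP-hard to distinguish digraphs on $N$ vertices that have a Hamiltonian path from those that cannot be covered by fewer than $\eta N$ vertex-disjoint paths. This is the gap between tours of length $N$ and $(1+\eta)N$ with distances one and two \citep{py93,kmr}, with each edge of length one oriented both ways.
\item[(R2)] Given a digraph and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-hard to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ \citep{fhw}.
\item[(R3)] For every $\eps>0$, there are constants $b$ and $C$ for which the following is NP-hard. Given a set $U$ of size $kb$ and at most $C|U|$ subsets of size $b$, distinguish the case where $k$ subsets partition $U$ from the case where any $k$ subsets cover at most $(1-1/\e+\eps)|U|$ elements. These are the instances built in the proof of \citet[Theorem 5.3]{feige}.
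\item[(R4)] The symmetric traveling salesman polytope on $N$ cities has extension complexity $2^{\Omega(N)}$ \citep{roth}.
\item[(R5)] A bipartite graph with degrees $d_1,\dots,d_r\ge1$ on one side has at most $\prod_i(d_i!)^{1/d_i}$ perfect matchings \citep{breg}.
\item[(R6)] If $n_1+\dots+n_r=n$, then $\prod_j n_j!/n!\le(n+1)^r\prod_j(n_j/n)^{n_j}$, where $0^0=1$ \citep[Theorem 11.1.3]{ct}.
\end{enumerate}

\subsection{Proof of Theorem~\ref{th:main}}

\textbf{Part (a).}
ASTs have bounded size, so we can enumerate the polynomially many structures.

\medskip\noindent\textbf{Part (b).}
Let $P$ be a pump for a recursive tag $e$, and let $F$ be an AST whose root is tagged $e$. Given a digraph $D$ with $N$ vertices, take a copy $P_v$ of $P$ for each vertex $v$, and one copy of $F$. The words are the nodes of these copies, so $n=N|P|+|F|$. A vertex has weight $1$ if it gives its word the tag of the corresponding node, and $0$ otherwise. An arc has weight $1$ if its ends form one of the following \emph{good} pairs, and $0$ otherwise:
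\begin{itemize}
\item an arc inside some $P_v$ or inside $F$;
\item the foot of $P_u$ and the top of $P_v$, for an arc $u\to v$ of $D$;
\item $0$ and any top, or any foot and the root of $F$.
\end{itemize}
Each word contributes at most $2$, through its vertex and its incoming arc. A Hamiltonian path gives a structure of weight $2n$, whose AST consists of $N$ pumps above $F$.

Conversely, take a structure of weight $2n-\beta$. At most $\beta$ words contribute less than $2$. Call $P_v$ \emph{intact} if it contains none of them. In an intact copy, each word other than the top has only one good incoming pair, so all internal arcs are selected. The foot has its own tag, so it has exactly one further outgoing arc. Since the structure is acyclic, the selected arcs between intact copies form vertex-disjoint paths of $D$. The first top of each path is attached to $0$ or to the foot of a copy that is not intact. Hence there are at most $1+d\beta$ paths. Adding the other copies as one-vertex paths, we cover $D$ with at most $1+(d+1)\beta$ paths. On the negative instances of (R1), this gives $\beta\ge(\eta N-1)/(d+1)=\Omega(n)$.

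For the last claim, subtract $2n-1$ from every arc leaving $0$. The optimum becomes $1$ on positive instances and at most $0$ on negative ones.

\medskip\noindent\textbf{Part (c), thin grammars.}
Structures without recursive tags can be enumerated. Any other structure uses a single recursive tag $f$, of some type $t$. By $(\ast)$ and thinness, all nodes between two nested occurrences of $f$ are tagged $f$, so the argument of $f$ has type $t$. Bypassing the nodes tagged $f$ therefore leaves a structure without recursive tags, which we call the \emph{skeleton}. We enumerate $f$ and the skeleton.

Let $v_1,\dots,v_r$ be the vertices of type $t$ in the skeleton. Let $u_1,\dots,u_r$ be their parents, which may repeat or equal $0$. By $(\ast)$, no $v_j$ is an ancestor of another, so no $u_j$ lies in the subtree of any $v_{j'}$. Delete the arcs $u_j\to v_j$. Join the $u_j$ to the $v_j$, under any bijection, by paths whose inner vertices are tagged $f$ and lie on distinct unused words. The result is always a structure, and every structure with this tag $f$ and this skeleton arises in this way.

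The best system of paths is found by a minimum-cost flow, with unit capacities on inner vertices and costs opposite to the weights. Costs are non-negative, so cycles can be removed from an optimal integral flow at no loss.

\medskip\noindent\textbf{Part (c), other grammars.}
We choose an AST $\sigma$, two distinct nodes $u_1,u_2$ of $\sigma$ with recursive tags, pumps $P_1,P_2$ for these tags, and a \emph{marked} node in each pump. If some AST contains two distinct recursive tags, we use those and mark the tops. Otherwise, some recursive tag has arity at least two, and we use two occurrences of it. Its pump contains a complete subtree below the top, and we mark an entity there.

Take an instance $D$ of (R2). For $j\in\{1,2\}$ and each vertex $v$ of $D$, create two copies $P^-_{j,v}$ and $P^+_{j,v}$ of $P_j$. Every node of $\sigma$ and of these copies gets its own word, except that the marked nodes of $P^-_{1,v}$ and $P^-_{2,v}$ share one. We identify a node with the vertex given by its word and its tag, and regard $0$ as the parent of the root of $\sigma$. Vertex weights are null. The following arcs are \emph{free}, with weight $0$, and all others have weight $-1$:
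\begin{itemize}
\item the arcs inside copies, and the arc from its parent to each node of $\sigma$ other than $u_1,u_2$;
\item from the parent of $u_j$ to the top of $P^-_{j,s_j}$, and from the foot of $P^+_{j,t_j}$ to $u_j$;
\item from the foot of $P^-_{j,v}$ to the top of $P^+_{j,v}$;
\item from the foot of $P^+_{j,v}$ to the top of $P^-_{j,v'}$, for each arc $v\to v'$ of $D$.
\end{itemize}
Two disjoint paths give a structure of weight $0$, by inserting their copies above $u_1$ and $u_2$.

Conversely, take a structure with free arcs only. Vertex $0$ has one free outgoing arc. A node that is not the foot of a copy $P^+_{j,v}$ has exactly as many free outgoing arcs as its arity, so it uses them all if it is selected. A selected foot of $P^+_{j,v}$ must use at least one arc that leaves its copy. So if the parent of $u_j$ is selected, we can follow selected arcs from top to foot and from copy to copy. By acyclicity, this walk ends at $u_j$, and it traces a path of $D$ from $s_j$ to $t_j$. By induction from the root, all nodes of $\sigma$ are selected, so both paths exist. Each copy $P^-_{j,v}$ on them is selected in full. A vertex $v$ common to both paths would give two incoming arcs to the shared word, which is impossible. \qed

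\subsection{Proof of Theorem~\ref{th:cover}}

Take an instance of (R3), which we may assume has at least $k$ subsets. Replace each element by a constant number of copies, so that there are at most $\eps|U|$ subsets. Their size, still denoted $b$, is constant. The grammar has one type, an entity and a predicate of arity $b+1$. There is one word per element, one per subset and one extra word. Arcs from a subset to its elements have weight $1$, and all other weights are null.

If $k$ subsets partition $U$, link them in a chain that ends with the extra word, and attach to each subset its elements. This structure has weight $|U|$. Conversely, a structure has at most $(n-1)/(b+1)\le(1+\eps)k$ predicates. Its weight is at most the number of elements covered by the subsets that carry a predicate. On negative instances, this is at most $(1-1/\e+2\eps)|U|$. Rescaling $\eps$ gives the claim. \qed

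\subsection{Proofs of Theorem~\ref{th:lp} and Theorem~\ref{th:dp}(a,b)}\label{app:lp}

\textbf{Upper bounds.}
Every run of the program of Section~\ref{sec:dp} builds a structure and earns its weight. Conversely, build a given structure in depth-first order, visiting last a child with a largest subtree. The vertices with open slots are the latest vertex and those of its ancestors whose last child has not been entered. Below each such ancestor, the current path enters a subtree of at most half the size. So there are at most $\log_2n$ of them, and this order is a valid run.

There are $2^nn^{O(\log n)}$ states and transitions, and they form an acyclic graph. The best run is computed with $O(1)$ gates per transition. For latent anchoring, we follow this order on the given AST, and store only $S$ and the anchors of the nodes with open slots. This proves Theorem~\ref{th:dp}(a).

The unit flows from the initial state to the final states are the convex combinations of runs. They map linearly onto $\conv(\C)$, whose extension complexity is thus $2^{O(n)}$. If $\G$ is not recursive, one variable per structure gives a formulation of polynomial size.

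\medskip\noindent\textbf{Lower bound for linear programs.}
Let $D$ be the digraph on $\{1,\dots,N\}$ with all arcs except those entering $1$ or leaving $N$. Apply the construction of Theorem~\ref{th:main}(b) with $N=\lfloor(n-|F|)/|P|\rfloor$, and pad the sentence with words whose weights are all null. The structures of maximum weight span a face of $\conv(\C)$. By the case $\beta=0$ of that proof, their arcs between copies of $P$ describe exactly the Hamiltonian paths of $D$. After identifying $1$ with $N$ and forgetting directions, this face maps linearly onto the traveling salesman polytope on $N-1$ cities. Taking faces and linear images does not increase extension complexity, so (R4) proves Theorem~\ref{th:lp}.

\medskip\noindent\textbf{Lower bound for dynamic programs.}
Associate with each gate $\gamma$ a set $A_\gamma$ of non-negative integer vectors. An input weight gives its unit vector, a constant gives the null vector, a maximum gives the union of the sets of its inputs, and a sum gives their Minkowski sum. On weights $\theta$, the gate computes $\max_{y\in A_\gamma}(\theta^\top y+\kappa_y)$ for some constants $\kappa_y$. Scaling $\theta$ to infinity shows that the last gate satisfies $\conv(A_{\rm out})=\conv(\C)$. Since $\C$ consists of $0/1$ vectors, its elements are both the vertices and the only integer points of this polytope. Hence
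\begin{equation}\label{eq:out}
A_{\rm out}=\C .
\end{equation}

We now use the flow formulation of \citet{mrc}. Put a non-negative flow on each wire, and send one unit into the last gate. A maximum splits the flow it receives between its two inputs, and a sum sends all of it to each input. Consider the vector of flows received by the input weights. Each element of $A_{\rm out}$ arises in this way, by counting visits in its derivation tree. Conversely, given a flow, unfold the circuit from the last gate, and choose at each maximum an input with probability proportional to its flow. The expected number of visits to each gate is the flow that it receives, so our vector lies in $\conv(A_{\rm out})$. The extension complexity of $\conv(\C)$ is thus at most twice the number of gates, which proves Theorem~\ref{th:dp}(b). \qed

\subsection{Proof of Theorem~\ref{th:dp}(c)}

We construct an AST $\tau$ and show that each gate can serve only a $2^{-n-\Omega(\log^2n)}$ fraction of its anchorings. Throughout, $n$ is large. We set the vertex weights to zero and identify structures with their arc vectors. The argument for \eqref{eq:out} applies to both inference problems. It shows that $A_{\rm out}\subseteq\C$ and that $A_{\rm out}$ contains the structures of all anchorings of $\tau$. We use nothing else about the circuit.

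\medskip\noindent\textbf{The AST.}
Let $k$ be the largest integer with $3^{13k}\le n$, and set
\[
x=3^k,\qquad m=x^{10},\qquad \Delta=k^2/12 .
\]
Start from the complete ternary tree of height $10k$, which has $m$ leaves. Replace each internal node by two nodes $g(\cdot,g(\cdot,\cdot))$, for a total of $m-1$ nodes tagged $g$. Above each of the $x$ nodes of original depth $k$, insert a chain of $x^7$ nodes tagged $f$, called a \emph{handle}. The subtree below a handle is a \emph{block}. Finally, replace each leaf by a chain $f(\cdots f(a))$, called a \emph{leg}. The lengths of the legs differ by at most one, and are chosen so that $\tau$ has exactly $n$ nodes.

At most $2m=O(n/x^3)$ nodes lie outside the legs. Each leg has $n/m+O(1)=\Theta(x^3)$ nodes, and each block has at most $2n/x$ nodes. Let $\pi$ be a uniformly random bijection from the nodes of $\tau$ to the words.

\medskip\noindent\textbf{Rectangles.}
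A \emph{rectangle} is a tuple $(R_1,\dots,R_p)$ of sets of non-negative integer vectors such that $R_1+\dots+R_p\subseteq\C$. It \emph{covers} $\pi$ if the structure of $\pi$ is a sum of \emph{parts} $y_1+\dots+y_p$ with $y_c\in R_c$. We write $|y|$ for the number of arcs of $y$.

\begin{lemma}\label{lem:rect}
There is a family of at most two rectangles per gate such that every $\pi$ is covered either with two parts of size at most $n/2+\Delta$, or with three parts of size less than $n/2-\Delta$.
\end{lemma}
\begin{proof}
Let $B_\gamma$ be the set of non-negative integer vectors $z$ with $z+A_\gamma\subseteq\C$. Take the rectangle $(A_\gamma,B_\gamma)$ for each gate, and $(A_{\gamma'},A_{\gamma''},B_\gamma)$ for each sum $\gamma=\gamma'+\gamma''$.

We walk down from the last gate, and keep the structure of $\pi$ written as $y+z$ with $y\in A_\gamma$, $z\in B_\gamma$ and $|y|>n/2+\Delta$. Initially $z=0$. At a maximum, move to an input whose set contains $y$. At a sum, write $y=y'+y''$ with $y'\in A_{\gamma'}$, $y''\in A_{\gamma''}$ and, say, $|y'|\ge|y''|$. Then $z+y''\in B_{\gamma'}$. If $|y'|>n/2+\Delta$, move to $\gamma'$. If $n/2-\Delta\le|y'|\le n/2+\Delta$, stop with the parts $y'$ and $z+y''$. Otherwise stop with the parts $y'$, $y''$ and $z$. The walk must stop, since $|y|\le1$ at weights and constants.
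\end{proof}

Fix a rectangle that covers some anchoring in one of these two ways. For a covered anchoring, the \emph{color} of a word is the index of the part that contains its incoming arc. A word is a \emph{switch} if it has a child of another color. A word of color $c$ has \emph{kind}
\begin{itemize}
\item $(c,c)$ if it is not a switch;
\item $(c,c')$ if it is a switch tagged $f$ whose child has color $c'$;
\item $(c,g)$ if it is a switch tagged $g$.
\end{itemize}
There are at most twelve kinds.

\begin{lemma}\label{lem:kind}
The color and the kind of each word depend only on the rectangle.
\end{lemma}
\begin{proof}
Take two covered anchorings, with parts $y_c$ and $y'_c$. Replacing one part $y_c$ by $y'_c$ in the first gives a structure. Each word had one incoming arc before, and has at most one after. So $y'_c$ enters only words that $y_c$ enters. By symmetry, the colors agree.

For a vertex $u=(i,e)$, let $\lambda_u(y)$ be the number of arcs of $y$ leaving $u$, minus the arity of $e$ times the number of arcs entering $u$. This linear form vanishes on $\C$, so the same replacement gives $\lambda_u(y_c)=\lambda_u(y'_c)$. Let $c$ differ from the color of $i$. Then $\lambda_u(y_c)$ is the number of children of $i$ with color $c$ if $i$ is tagged $e$, and is zero otherwise. These numbers determine the kind of $i$.
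\end{proof}

Any bijection $\pi$, covered or not, now transfers the colors of the words to a coloring $\chi_\pi$ of $\tau$. A coloring of $\tau$ defines switches and kinds of nodes by the same rules. Call $\pi$ \emph{compatible} if each node has the same kind under $\chi_\pi$ as its word. Covered bijections are compatible.

\medskip\noindent\textbf{Counting compatible bijections.}
Let $n_{cc'}$ and $h_c$ be the numbers of words of kinds $(c,c')$ and $(c,g)$. Let $h=\sum_ch_c$, and let $s\ge n/3$ be the size of the largest color class. Put $r_c=\sum_{c'}n_{cc'}$ and $q_{cc'}=n_{cc'}/r_c$. If $r_c=0$, put $q_{cc}=1$ and $q_{cc'}=0$ for $c'\ne c$.

A \emph{pattern} $H$ specifies the color of the root of $\tau$, a set of $h$ nodes tagged $g$, and the colors of their children. There are at most $3\binom mh9^h$ patterns. Each pattern defines a law $P_H$ on colorings, generated from the root down. The children of the other nodes tagged $g$ copy the color of their parent. The child of a node tagged $f$ of color $c$ takes color $c'$ with probability $q_{cc'}$.

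\begin{lemma}\label{lem:count}
For every set $\mathcal X$ of colorings,
\[
\Pr[\pi\text{ is compatible and }\chi_\pi\in\mathcal X]\le3(n+1)^{12}\,(s/n)^n\,x^{-h}\max_HP_H(\mathcal X).
\]
\end{lemma}
\begin{proof}
Only colorings $\chi$ with the right number of nodes of each kind can occur. For such a coloring, the compatible bijections with $\chi_\pi=\chi$ are exactly the bijections that preserve kinds. By (R6), their probability is at most
\[
(n+1)^{12}\prod_c\Big(\frac{r_c}n\Big)^{r_c}\Big(\frac{h_c}n\Big)^{h_c}\prod_{c,c'}q_{cc'}^{\,n_{cc'}}
\le(n+1)^{12}\Big(\frac sn\Big)^{n}\Big(\frac{3h}n\Big)^h\prod_{c,c'}q_{cc'}^{\,n_{cc'}},
\]
where we used $r_c\le s$, $\sum_cr_c=n-h$ and $n/s\le3$. Let $H$ be the pattern given by the root color of $\chi$ and by its switches tagged $g$. The last product has one factor, at most $1$, for each node outside $H$. The factors of the nodes tagged $f$ multiply to $P_H(\chi)$, so the product is at most $P_H(\chi)$. Now sum over $H$ and over $\chi\in\mathcal X$, and use $\binom mh9^h(3h/n)^h\le(27\e m/n)^h\le x^{-h}$.
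\end{proof}

The next two lemmas concern rectangles with two parts. A coloring is \emph{balanced} if each color has at most $n/2+\Delta$ nodes, and \emph{striped} if some handle contains at least $x$ switches.

\begin{lemma}\label{lem:bal}
If $h<k/3$, then $P_H(\text{balanced and not striped})\le\e^{-\Omega(x)}$, uniformly in $H$ and in the $q_{cc'}$.
\end{lemma}
\begin{proof}
Write $q=q_{12}$ and $q'=q_{21}$. By symmetry, assume that $q\le q'$.

\emph{Case 1: $q\ge2x^{-6}$.} The number of switches in a given handle dominates a binomial variable with mean $2x$. By the Chernoff bound, the coloring is striped with probability $1-\e^{-\Omega(x)}$.

\emph{Case 2: $q<2x^{-6}$ and $q'\ge40x^{-6}$.} The colors along a handle form a two-state Markov chain. Whatever its initial color, the root of the block below has color $2$ with probability at most
\[
\frac q{q+q'}+|1-q-q'|^{x^7}\le0.06 .
\]
In a block with no node of $H$, each node therefore has color $2$ with probability at most $0.06+O(qx^3)\le0.1$. The expected number of nodes of color $2$ in all blocks is at most $0.1n+2hn/x\le0.2n$. The colors at the tops of the handles are determined by $H$, so the $x$ blocks are independent. By Hoeffding's inequality, that number exceeds $0.3n$ with probability $\e^{-\Omega(x)}$. Otherwise the coloring is not balanced, as only $o(n)$ nodes lie outside the blocks.

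\emph{Case 3: $q<2x^{-6}$ and $q'<40x^{-6}$.} Given the colors of their first nodes, the legs are independent, and each contains a switch with probability $O(x^{-3})$. By the Chernoff bound, with probability $1-\e^{-\Omega(x)}$ only $O(m/x^3)$ legs contain a switch. We show that the coloring is then not balanced.

Let $M$ be the number of legs whose first node has color $1$. There are $Mn/m+O(n/x^3)$ nodes of color $1$. If the coloring were balanced, then $\xi=xM/m$ would equal $x/2+O(x^{-2})$. Write $\|\cdot\|$ for the distance to $\frac12+\mathbb Z$. As $x$ is odd, we would have
\begin{equation}\label{eq:close}
\|\xi\|=O(x^{-2}).
\end{equation}

Now compute $M$ from the top of each block down. The root of a block contributes $0$ or $m/x$. Between this root and the legs, the color changes only on arcs that leave nodes of $H$, and each change adds or subtracts the number of legs below the arc. For the two arcs that leave a node tagged $g$, these numbers are $3^j,3^j$ or $3^j,2\cdot3^j$. Hence $\xi$ is an integer plus at most $3h$ terms $\pm3^{-i}$ with $i\ge1$.

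Normalize this sum from the smallest power up, by writing each coefficient as $3b+\rho$ with $\rho\in\{-1,0,1\}$ and carrying $b$. As $|b|+|\rho|\le|3b+\rho|$, the sum of the absolute values of the coefficients does not increase. So $\xi$ is an integer plus $\sum_{i\ge1}\rho_i3^{-i}$, with at most $3h<k$ non-zero digits $\rho_i\in\{-1,1\}$. Some $i\le k$ has $\rho_i=0$. Then $3^{i-1}\xi$ is within $\sum_{j\ge2}3^{-j}=1/6$ of an integer, so $\|3^{i-1}\xi\|\ge1/3$. Since $\|3\zeta\|\le3\|\zeta\|$ for all $\zeta$, we get $\|\xi\|\ge3^{-i}\ge1/x$. This contradicts \eqref{eq:close}.
\end{proof}

\begin{lemma}\label{lem:striped}
The rectangle covers at most an $\e^{-\Omega(x)}$ fraction of the compatible bijections whose coloring is striped.
\end{lemma}
\begin{proof}
Order the handles, and write $x=2r+1$. Given such a bijection, consider the first handle with at least $x$ switches. Let $u_1,v_1,\dots,u_r,v_r,u_{r+1}$ be the words of its first $x$ switches, from the top down. Their colors alternate, say $1$ for the $u_i$ and $2$ for the $v_i$. Let $U_i$ be the sequence of words from $u_i$ to just before $v_i$, and $V_i$ the sequence from $v_i$ to just before $u_{i+1}$. After its first word, $U_i$ has color $2$ and $V_i$ has color $1$.

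Permute $U_2,\dots,U_r$ among themselves and $V_1,\dots,V_r$ among themselves, and leave all other words in place. Each moved word keeps its tag $f$, and the child of each word keeps its color. So the new bijection is compatible and striped, with the same first handle and the same sequences. This partitions the bijections under study into classes of size $r!\,(r-1)!$. Fix a class.

A member of the class is determined by two perfect matchings between $\{U_i\}$ and $\{V_j\}$. The matching $\sigma$ pairs each $U_i$ with the sequence that follows it. The matching $\sigma'$ pairs each $V_j$ with the sequence that follows it, and the last one with $U_1$. The arcs that enter words of color $2$ form the part $y_2$, which depends only on $\sigma$. Likewise, $y_1$ depends only on $\sigma'$.

Let $\Sigma$ and $\Sigma'$ be the sets of matchings $\sigma$ and $\sigma'$ that occur in covered members. We may assume that they are not empty. For all $\sigma\in\Sigma$ and $\sigma'\in\Sigma'$, the vector $y_1(\sigma')+y_2(\sigma)$ is a structure. So $\sigma$ and $\sigma'$ cannot share a pair $\{U_i,V_j\}$ with $i\ne1$, as these two sequences would form a directed cycle. Let $d_i$ and $d'_i$ be the numbers of partners of $U_i$ in $\Sigma$ and in $\Sigma'$. Then $d_i+d'_i\le r$ for all $i\ne1$. By Stirling's formula, $(j!)^{1/j}\le j/\e+O(\log r)$ for $1\le j\le r$. With (R5) and the inequality of arithmetic and geometric means, this gives
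\[
|\Sigma|\,|\Sigma'|\le r^2\Big(\frac r{2\e}+O(\log r)\Big)^{2r-2}\le4^{-r}\,r^{O(1)}\,r!\,(r-1)! .
\]
The class has at most $|\Sigma|\,|\Sigma'|$ covered members, which proves the claim.
\end{proof}

\noindent\textbf{End of the proof.}
We claim that the rectangle covers $\pi$ with probability at most $n^{O(1)}2^{-n}\e^{-2\Delta}$.

If it has three parts, then $(s/n)^n\le2^{-n}\e^{-2\Delta}$, and Lemma~\ref{lem:count} suffices. If it has two parts, then $(s/n)^n\le2^{-n}\e^{2\Delta}$, and $\chi_\pi$ is always balanced. When $h\ge k/3$, we have $x^{-h}\le\e^{-k^2/3}=\e^{-4\Delta}$, and Lemma~\ref{lem:count} suffices again. When $h<k/3$, we apply Lemmas~\ref{lem:count} and~\ref{lem:bal} to the colorings that are not striped, and Lemmas~\ref{lem:count} and~\ref{lem:striped} to the others. The probability is then at most $n^{O(1)}2^{-n}\e^{2\Delta-\Omega(x)}$. This is small enough, because $x=n^{\Omega(1)}$ and $\Delta=\Theta(\log^2n)$.

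By Lemma~\ref{lem:rect}, these probabilities sum to at least one over at most two rectangles per gate. The number of gates is therefore at least $2^n\e^{2\Delta}/n^{O(1)}=2^{n+\Omega(\log^2n)}$. \qed

\subsection{Proof of Theorem~\ref{th:apx}}

\textbf{Running time and feasibility.}
There are polynomially many profiles. A cut AST consists of its root piece and at most $dK$ smaller cut ASTs. Replacing one of these by another with the same profile preserves well-formedness and the overall profile, since a profile records the shape of the root piece. We can thus tabulate one cut AST per profile, by increasing size, in polynomial time. Pieces of rare shape have constantly many nodes in total, and there are polynomially many placements. Only the order of the clocks matters, and it can be sampled by successive draws proportional to $z$.

In Step 3, process the fragments of shape $s$ by increasing depth of their highest node. An earlier fragment that meets the current one contains its highest node. So the greedy assignment to groups uses at most $\max_vX_{s,v}$ groups. Fragments use disjoint words and $\tau$ has at most $n$ nodes, so Step 4 yields a structure.

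\medskip\noindent\textbf{The right choice.}
In an optimal structure, delete the AST arcs that enter the depths of one residue class modulo $L$. For some class, the deleted weight is at most $\delta\,\OPT$. Consider the iteration that uses the resulting profile and anchors the pieces of rare shape as the optimum does. These include the root piece, and with it the arc leaving $0$. The other pieces of the optimum give a feasible solution of the linear program. So the weight already fixed plus the value of the linear program is at least $(1-\delta)\OPT$. For latent anchoring, we instead try the $L$ residue classes on the given AST, and the same bound holds.

\medskip\noindent\textbf{Overflow is unlikely.}
Fix a frequent shape $s$ and a node $v$. Let $Q_i$ be the set of placements of shape $s$ that map $v$ to word $i$, and let $p_i$ be their total rate. The sets $Q_i$ are disjoint. Let $I_i$ indicate that word $i$ is won by a member of $Q_i$. Then $X_{s,v}=\sum_iI_i$ and $\mathbb E X_{s,v}=\sum_ip_i\le N_s$.

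For $i\ne j$, let $c_{ij}\le1$ be the total rate of the placements that use both words, so that $\sum_{j\ne i}c_{ij}\le K-1$. The placements that use $i$ or $j$ have total rate $2-c_{ij}$. If $I_iI_j=1$, the earliest of them lies in $Q_i$ and avoids $j$, or lies in $Q_j$ and avoids $i$. As the clocks are memoryless,
\[
\mathbb E[I_iI_j]\le\frac{2p_ip_j}{2-c_{ij}}\le p_ip_j(1+c_{ij}).
\]
Hence $\operatorname{Var}X_{s,v}\le K\sum_ip_i\le KN_s$. Changing one clock changes the winners of at most $K$ words, so it changes $X_{s,v}$ by at most $K$. Apply Chebyshev's inequality and a union bound over $v$. Conditionally on any value of any one clock, $s$ overflows with probability at most $K^2N_s/(\delta N_s-K)^2$. We choose $N_0>K/\delta$ so large that this is at most $\delta^2$ whenever $N_s\ge N_0$.

\medskip\noindent\textbf{Expected weight.}
Take an arc of a placement $\alpha$, between words $i$ and $j$. The event that $\alpha$ rings at time $t$ and wins both words has density $z_\alpha\e^{-(2-c_{ij})t}\ge z_\alpha\e^{-2t}$. The event that $\alpha$ rings at time $t$ and its shape overflows has density at most $z_\alpha\delta^2$. So the arc lies in a fragment of a shape that does not overflow with probability at least
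\[
z_\alpha\int_0^{1/\delta}\big(\e^{-2t}-\delta^2\big)\,dt\ \ge\ z_\alpha\Big(\frac12-2\delta\Big).
\]
Keeping the heaviest groups retains at least a $1/(1+\delta)$ fraction of the weight of these fragments, and all other arcs have non-negative weight. The expected weight is therefore at least
\[
\frac{(1/2-2\delta)(1-\delta)}{1+\delta}\,\OPT,
\]
which is at least $(1/2-\eps)\OPT$ when $L$ is large enough. \qed

\end{document}
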